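\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand\C{{\mathbb C}}
\newcommand\R{{\mathbb R}}
\newcommand\E{{\mathbb E}}
\newcommand\Prob{{\mathbb P}}
\newcommand\mn{{\mathbb M}_n}
\newcommand\cn{{\mathfrak C}_n}
\newcommand\cng{{\mathfrak C}_{n,{\rm gen}}}
\newcommand\orb{{\mathcal O}}
\newcommand\II{{\rm II}}
\newcommand\la{\langle}
\newcommand\ra{\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Var}{Var}

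\title{Gaussian commuting pairs of complex matrices:\\
the limiting eigenvalue distribution is a point mass}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Choose a pair $(X,Y)$ of commuting complex $n$-by-$n$ matrices from Hausdorff measure on the
commuting variety with a Gaussian weight. McCarthy asked for the limiting distribution of the joint
eigenvalues of $(X,Y)/\sqrt n$, and whether it is area measure on a sphere in $\C^2$.
We prove that the limit is almost surely the point mass at the origin, although the normalized
Frobenius norm of the scaled pair does not tend to zero. With overwhelming probability only
$O(\varepsilon^{-4}\log n)$ of the scaled eigenvalues lie outside the ball of radius $\varepsilon$.
For each $n$ we show that the joint eigenvalue density is proportional to the Gaussian volume of the
similarity orbit, and does not increase along rays. The main tool is a convexity theorem: if $\Lambda$ is a smooth
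complex algebraic Lagrangian in $\C^{2m}$, then the logarithm of the Gaussian volume of $r\Lambda$ is a convex
function of $r^4$.
\renewcommand{\thefootnote}{\fnsymbol{footnote}}
\footnotetext{\emph{AMS Subject Class:} 60B20, 15A27, 53D12.}
\renewcommand{\thefootnote}{\arabic{footnote}}
\end{abstract}

\section{Introduction}

\subsection{Overview}

After division by $\sqrt n$, the eigenvalues of an $n$-by-$n$ matrix with independent complex Gaussian
entries fill a disk \cite{gi65}. McCarthy \cite{mc} proposed a version of this model for matrices that
are required to commute, in which the Gaussian weight is placed on the Hausdorff measure of the set of commuting
tuples. He solved the Hermitian case. There the joint eigenvalues of a $d$-tuple form a log gas in $\R^d$,
and for $d \geq 4$ the limit is area measure on a sphere, the equilibrium measure found in \cite{csw23}.

Much less was known without the Hermitian condition. McCarthy wrote the eigenvalue density as an integral of
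two Jacobians over the unipotent group, and evaluated it for $n=2$ \cite[Thms.~5.4 and 5.5]{mc}.
He then asked what the limit is for a commuting pair $(X,Y)$. A single complex matrix has the same limit as
two commuting Hermitian matrices, so he also asked whether a complex pair behaves like four commuting Hermitian
matrices, and gives a sphere in $\C^2$ \cite[Questions 1.8 and 1.9]{mc}.

In this note we answer both questions. The limit exists, and it is the point mass at $0$. The scaling is not to
blame: the squared Frobenius norm of the pair is asymptotically the same as that of one Gaussian matrix. But when a
Gaussian matrix is put in triangular form by a unitary, half of its squared norm lies on the diagonal. For a
commuting pair we show that the share of the diagonal is $O(\sqrt{(\log n)/n})$.

Related models have been studied for anti-commuting Hermitian pairs \cite{mcmc}, and for Hermitian
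matrices with a penalty on their commutators \cite{gms22,mm26}. We know of no earlier result on the limiting
eigenvalue distribution of the non-Hermitian commuting pair.

\subsection{What is a Gaussian commuting pair?}

Write $\mn$ for the complex $n$-by-$n$ matrices. We regard $z = (X,Y) \in \mn^2$ as a point of
$\C^{2n^2}$, with $|z|^2 = \|X\|_F^2 + \|Y\|_F^2$. Let
\[
\cn \ =\ \{ (X,Y) \in \mn^2 : XY = YX \}.
\]
This is an irreducible algebraic cone of dimension $n^2+n$ \cite{mt55}. Dimensions are complex
unless we say otherwise. On an algebraic set of pure dimension $m$ we write $dz$ for Hausdorff measure
of real dimension $2m$, normalized to agree with Riemannian volume on the smooth part.

\begin{definition}
The {\em Gaussian volume} of an algebraic set $W \subseteq \C^N$ of pure dimension $m$ is
\[
\Theta(W) \ =\ \frac{1}{\pi^m} \int_W e^{-|z|^2} dz .
\]
A {\em Gaussian commuting pair} is a random element of $\cn$ whose distribution is proportional to $e^{-|z|^2} dz$.
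\end{definition}

The questions in \cite{mc} use the weight $e^{-|z|^2/2}$, which multiplies the pair by $\sqrt 2$.

A commuting pair can be made upper triangular by one unitary. The diagonal entries give the
{\em joint eigenvalues} $\lambda_i = (x_i,y_i) \in \C^2$, $1 \le i \le n$. For a random pair we list them in uniformly
random order. We write $\lambda = (x,y)$ with $x,y \in \C^n$.

\subsection{Why is the limit a point mass?}

The space $\mn^2$ has the complex symplectic form $\tr (dX \wedge dY)$. If we fix the eigenvalues
$x$ of $X$ and leave those of $Y$ free, the commuting pairs that remain form a Lagrangian submanifold $\Lambda_x$,
and $\Lambda_{rx} = r \Lambda_x$. The proof has three steps.

\begin{enumerate}
\item
By B\'ezout's inequality, $\Theta(\Lambda_x)$ is never more than $n!\, \Theta(\cn)$. If $|x|^2$ is a large multiple of $n^2$,
then it is smaller than this by a factor $e^{-cn^2}$, because all of $\Lambda_x$ is far from the origin.
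\item
For a complex Lagrangian, $\log \Theta(r\Lambda)$ is convex in $r^4$. This carries the easy
estimate for large $x$ down to all smaller $x$, where it gives the factor $e^{-c|x|^4/n^2}$.
\item
To pass from $\Theta(\Lambda_x)$ to the distribution of $x$ we need a lower bound on a Jacobian. The symplectic
form shows that the product of this Jacobian with the corresponding one for $y$ is at least $1$. By symmetry between $X$ and $Y$,
the passage costs only a factor $e^{O(n \log n)}$.
\end{enumerate}

The normalizing constant $\Theta(\cn)$ is the degree of the commuting variety, which was studied in \cite{kn05,kzj07}. It cancels, and we
never need its value.

Several ingredients come from elsewhere. That $\Theta(rW)$ decreases with $r$ is the monotonicity formula
for minimal submanifolds, in the Gaussian form of Huisken \cite{hu90}; see also \cite{cm12}. The idea of turning
the normal part of the position vector into a tangent field is familiar for real Lagrangians; see
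Neves \cite{ne07}, and Schoen and Wolfson \cite{sw01} for a monotonicity formula adapted to the Lagrangian condition.
We have not found the convexity in step 2 in the literature. The symplectic view of the commutator
is that of Kazhdan, Kostant and Sternberg \cite{kks78}, and the linear algebra in step 3 is that of
hyperk\"ahler reduction \cite{hklr87,na99}.

\subsection{What is left open?}

Our results are for pairs; we have no analogue for $d \geq 3$. They place the root mean square of the unscaled
eigenvalues between a constant and a multiple of $(n \log n)^{1/4}$.

\begin{question}
What is the true order of $\frac 1n \sum_i |\lambda_i|^2$? Is there a non-degenerate limit on that scale?
\end{question}

They also allow about $\log n$ eigenvalues of size $\sqrt n$, and they do not identify a limit in $*$-moments.

\begin{question}
Does the spectral radius of $X/\sqrt n$ tend to $0$? Does $(X,Y)/\sqrt n$ converge in $*$-moments to a pair of
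quasinilpotent operators?
\end{question}

\section{Main results}

\subsection{Main results: large $n$}

\begin{theorem}
\label{thmlim}
For each $n$ let $(X_n,Y_n)$ be a Gaussian commuting pair in $\cn$, all defined on one probability space,
and let $\lambda_1, \dots, \lambda_n$ be its joint eigenvalues. Then, almost surely,
\[
\frac 1n \sum_{i=1}^n \delta_{\lambda_i/\sqrt n} \ \longrightarrow\ \delta_{(0,0)} \quad \text{weakly},
\]
and
\[
\frac{1}{n^2} \sum_{i=1}^n |\lambda_i|^2 \ =\ O\Big( \sqrt{\tfrac{\log n}{n}} \Big),
\qquad
\frac{1}{n^2} \left( \|X_n\|_F^2 + \|Y_n\|_F^2 \right) \ \longrightarrow\ 1 .
\]
\end{theorem}

This comes from a bound that holds for every $n$. For a list $v = (v_1, \dots, v_n)$ of numbers or of points in $\C^2$, let $S_k(v)$
be the sum of the $k$ largest of $|v_1|^2, \dots, |v_n|^2$. Put $L_n = 1 + \log (240 \sqrt n)$.
We have made no attempt to optimize constants.

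\begin{theorem}
\label{thmtail}
Let $\lambda$ be the joint eigenvalues of a Gaussian commuting pair in $\cn$.

{\rm (i)} For $1 \leq k \leq n$ and $t > 0$,
\[
\Prob \big( S_k(\lambda) \geq 128\, nk\, t \big) \ \leq\ 2\, (240 \sqrt n)^n\, e^{-nk \min(t,t^2)} .
\]

{\rm (ii)} With probability at least $1 - 2n e^{-n}$,
\begin{equation}
\label{eqall}
S_k(\lambda) \ \leq\ 128\, n \sqrt{k L_n} \qquad \forall\ 1 \leq k \leq n .
\end{equation}
When \eqref{eqall} holds, for every $\varepsilon > 0$ there are at most $2^{14} \varepsilon^{-4} L_n$ indices $i$ with
$|\lambda_i| \geq \varepsilon \sqrt n$.
\end{theorem}

With $k=n$, part (i) is a large deviation bound at speed $n^2$. So the limiting distribution is still $\delta_{(0,0)}$
for any law on $\cn$ whose density with respect to the Gaussian one is at most $e^{o(n^2)}$.

\subsection{Main results: fixed $n$}

Let $\C^n_{\neq}$ be the set of vectors in $\C^n$ with distinct entries. For $x, y \in \C^n$ let
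\[
\orb_{x,y} \ =\ \big\{ \big( A \diag(x) A^{-1},\, A \diag(y) A^{-1} \big) : A \in GL(n,\C) \big\} .
\]
Write $D_n$ for the degree of $\cn$. The next theorem takes the place of Ginibre's formula.

\begin{theorem}
\label{thmgin}
The joint eigenvalues of a Gaussian commuting pair have density
\begin{equation}
\label{eqgin}
\rho_n(x,y) \ =\ \frac{\Theta(\orb_{x,y})}{\pi^{2n}\, n!\, D_n}, \qquad x,y \in \C^n_{\neq},
\end{equation}
with respect to Lebesgue measure on $\C^{2n}$. The function $r \mapsto \rho_n(rx,ry)$ is non-increasing on $(0,\infty)$.
Moreover
\begin{equation}
\label{eqlow}
\Prob \Big( \frac 1n \sum_{i=1}^n |\lambda_i|^2 \leq \frac 12 \Big) \ \leq\ (e/4)^{2n}.
\end{equation}
\end{theorem}

So drawing all the eigenvalues towards the origin by a common factor never lowers the density. For a single Gaussian
matrix the density at $r\lambda$ vanishes like $r^{n(n-1)}$.

\subsection{Main results: complex Lagrangians}

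By an {\em algebraic submanifold} we mean an algebraic set of pure dimension that is a complex submanifold.
Inner products are linear in the first variable. Let $J$ be a conjugate-linear isometry of $\C^{2m}$ with $J^2 = -1$, and set
\[
\Omega(a,b) \ =\ \la a, Jb \ra .
\]
Since $\la Ja, Jb \ra = \la b,a \ra$, this is a complex bilinear symplectic form. The choice $J(u,v) = (\bar v, - \bar u)$ gives the
standard form $\sum du_j \wedge dv_j$. A complex submanifold of dimension $m$ is {\em Lagrangian} if $\Omega$ vanishes on its
tangent spaces. This says that $J$ interchanges the tangent and normal spaces at every point.

\begin{theorem}
\label{thmconv}
Let $\Lambda \subset \C^{2m}$ be a Lagrangian algebraic submanifold. Then
$u \mapsto \log \Theta(u^{1/4} \Lambda)$ is convex on $(0,\infty)$. Consequently, if $B \geq \deg \Lambda$, then
\begin{equation}
\label{eqconv}
\frac{\Theta(r\Lambda)}{B} \ \leq\ \left( \frac{\Theta(\Lambda)}{B} \right)^{r^4}, \qquad 0 < r \leq 1 .
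\end{equation}
\end{theorem}

\section{Known results}

\subsection{Volume and degree}

The degree of an irreducible algebraic set in $\C^N$ is the number of points in which it meets a generic affine subspace of complementary
dimension. The degree of any algebraic set is the sum of the degrees of its irreducible components.

\begin{theorem}[Lelong, Stoll; see \cite{st64} and {\cite[Ch.~3]{ch89}}]
\label{thmvol}
Let $W \subseteq \C^N$ be an algebraic set of pure dimension $m$, and let $a \in \C^N$. Then
\[
\frac{\vol \{ z \in W : |z-a| < r \}}{\pi^m r^{2m}/m!}
\]
is a non-decreasing function of $r$, and it tends to $\deg W$ as $r \to \infty$.
\end{theorem}

Writing $e^{-|z-a|^2} = \int_{|z-a|^2}^\infty e^{-t} dt$ and using Fubini's theorem, we get
\begin{equation}
\label{eqent}
\frac{1}{\pi^m} \int_W e^{-|z-a|^2} dz \ \leq\ \deg W \qquad \forall\ a \in \C^N .
\end{equation}
If $W$ is a cone and $a = 0$, the ratio in Theorem \ref{thmvol} is constant. It follows that
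$\Theta(\cn) = D_n$, and that for a Gaussian commuting pair $|z|^2$ has the Gamma distribution with mean and variance $n^2+n$.

\begin{theorem}[B\'ezout's inequality {\cite[Thm.~1]{he83}}]
\label{thmbez}
If $W \subseteq \C^N$ is an algebraic set and $f_1, \dots, f_p$ are non-constant polynomials, then
\[
\deg \big( W \cap \{ f_1 = \dots = f_p = 0 \} \big) \ \leq\ \deg W \prod_{j=1}^p \deg f_j .
\]
\end{theorem}

\subsection{Other results}

Let $f = (f_1, \dots, f_p)$ be a holomorphic submersion from a Hermitian manifold $M$ to $\C^p$, and let
$\kappa = \det \big( \la df_i, df_j \ra \big)$. The coarea formula \cite[3.2.22]{fe69} says that for measurable $\phi \geq 0$
\begin{equation}
\label{eqcoarea}
\int_M \phi\, \kappa\ d\!\vol \ =\ \int_{\C^p} \Big( \int_{f^{-1}(c)} \phi\ d\!\vol \Big) dc .
\end{equation}

Fischer's inequality \cite[Sec.~7.8]{hj13} says that the determinant of a positive definite $2$-by-$2$ block matrix is at most the product of the
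determinants of its two diagonal blocks.

The closed unit ball of a normed space of real dimension $p$ contains a $\frac12$-net with at most $5^p$ points, as one sees by comparing volumes.

\section{The Gaussian volume of a complex Lagrangian}

\subsection{The first derivative}
\label{ssfirst}

In this subsection $W \subseteq \C^N$ is any non-empty algebraic submanifold, of dimension $m$. Let $P = P_z$ be the orthogonal projection onto the
tangent space $T_zW$. Split the position vector as
\[
z = \tau + \nu, \qquad \tau = Pz, \qquad \text{and put} \quad q = |\nu|^2 .
\]
For a tangent vector $a$ let $\nabla_a$ be the ordinary directional derivative, acting on scalar, vector or matrix valued functions on $W$.
Let $\partial_a = \frac12 (\nabla_a - i \nabla_{ia})$ be its complex linear part. So $\partial_a z = a$, and $\partial_a$ annihilates antiholomorphic functions.
For a smooth tangent field $V : W \to \C^N$ define
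\[
\dv V \ =\ \sum_{j=1}^m \la \partial_{e_j} V, e_j \ra ,
\]
where $e_1, \dots, e_m$ is an orthonormal basis of $T_zW$. We have $\dv (fV) = f \dv V + \partial_V f$.

\begin{lemma}
\label{lemparts}
Let $V$ be a smooth tangent field on $W$ such that $|V|$ and $|\dv V|$ are bounded by a polynomial in $|z|$. Then for $s>0$
\[
\int_W \big( \dv V - s \la V, z \ra \big) e^{-s|z|^2} dz \ =\ 0 .
\]
\end{lemma}

\begin{proof}
The integrand is $\dv (e^{-s|z|^2} V)$. The Riemannian divergence of a tangent field $U$ is $2\, {\rm Re} \dv U$. Applying the divergence theorem to
$U$ and to $iU$, we see that $\int_W \dv U\, dz = 0$ when $U$ has compact support. As $W$ is closed, we can take $U = \chi(z/R) e^{-s|z|^2} V$, with $\chi$ a
smooth cut-off function equal to $1$ near $0$. Let $R \to \infty$. The passage to the limit is justified because $W$ has polynomial volume growth, by Theorem \ref{thmvol}.
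\end{proof}

Let $\varphi$ be a local holomorphic parametrization of $W$, with partial derivatives $\varphi_j$ and $\varphi_{jk}$. The second fundamental form is the
symmetric complex bilinear map from pairs of tangent vectors to normal vectors given by
$\II(\varphi_j, \varphi_k) = (1-P) \varphi_{jk}$.
If $F$ is the matrix with columns $\varphi_j$, then $P = F (F^*F)^{-1} F^*$. Since $F^*$ is antiholomorphic,
$\partial_a P = (1-P) (\partial_a F) (F^*F)^{-1} F^*$. In other words
\begin{equation}
\label{eqdp}
(\partial_a P)\, b \ =\ \II(a, Pb) \qquad \forall\ b \in \C^N .
\end{equation}
Apply this to $\tau = Pz$ and to $q = \la z - \tau, z \ra$. We get
\begin{equation}
\label{eqdtau}
\partial_a \tau = a + \II(a,\tau), \qquad \dv \tau = m, \qquad \partial_a q = - \la \II(a,\tau), \nu \ra .
\end{equation}

For $s > 0$ define
\[
g(s) \ =\ \Theta(\sqrt s\, W) \ =\ \Big( \frac s\pi \Big)^m \int_W e^{-s|z|^2} dz .
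\]
By the polynomial volume growth, we may differentiate under the integral as often as we wish. The next lemma is the classical monotonicity formula.

\begin{lemma}
\label{lemmono}
We have
\begin{equation}
\label{eqg1}
g'(s) \ =\ - \Big( \frac s\pi \Big)^m \int_W q\, e^{-s|z|^2} dz .
\end{equation}
In particular $\Theta(rW)$ is a non-increasing function of $r$.
\end{lemma}

\begin{proof}
Differentiation multiplies the integrand by $m/s - |\tau|^2 - q$. By Lemma \ref{lemparts} with $V = \tau$, the contributions of $m/s$ and $|\tau|^2$ cancel.
\end{proof}

\subsection{The second derivative}

Now let $W = \Lambda$ be Lagrangian in $\C^{2m}$. Then $J\tau$ is normal and $J\nu$ is tangent, and $\Omega$ vanishes on pairs of normal vectors as well as on pairs of
tangent vectors. Define
\[
\eta \ =\ J\nu \ =\ P(Jz), \qquad \psi \ =\ \Omega(\tau, z) \ =\ \Omega(\tau,\nu) \ =\ \la z, \eta \ra .
\]
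The divergences of $q\tau$ and of $\psi \eta$ each involve the second fundamental form. The point of the next lemma is that these terms are the same.

\begin{lemma}
\label{lemkey}
The tangent field $V = q \tau - \psi \eta$ satisfies
\[
\dv V = (m-1) q, \qquad \la V, z \ra = q |\tau|^2 - |\psi|^2, \qquad |V| \leq 2|z|^3 .
\]
\end{lemma}

\begin{proof}
The last two statements are immediate. The map $z \mapsto Jz$ is antiholomorphic, so \eqref{eqdp} gives $\partial_a \eta = \II(a,\eta)$. This is a normal vector, and so
$\dv \eta = 0$. Therefore
\begin{equation}
\label{eqdivv}
\dv V \ =\ m q + \partial_\tau q - \partial_\eta \psi .
\end{equation}
From $\psi = \Omega(\tau,z)$ and \eqref{eqdtau},
\[
\partial_\eta \psi \ =\ \Omega(\eta, z) + \Omega( \II(\eta,\tau), z) + \Omega(\tau,\eta)
\ =\ \Omega(\eta,\nu) + \Omega(\II(\eta,\tau), \tau) .
\]
The first term is $\la J\nu, J\nu \ra = q$. For the second, differentiate the identity $\Omega(\varphi_j,\varphi_k) = 0$ to get
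$\Omega(\varphi_{jl}, \varphi_k) = \Omega(\varphi_{kl}, \varphi_j)$. The tangential parts of the second derivatives contribute nothing, so
$\Omega(\II(a,b),c) = \Omega(\II(c,b),a)$ for all tangent vectors $a,b,c$. As $J\eta = -\nu$, this and \eqref{eqdtau} give
\[
\Omega(\II(\eta,\tau),\tau) \ =\ \Omega(\II(\tau,\tau),\eta) \ =\ - \la \II(\tau,\tau), \nu \ra \ =\ \partial_\tau q .
\]
Thus $\partial_\eta \psi = q + \partial_\tau q$. Substitute this in \eqref{eqdivv}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmconv}]
Let $\E_s$ and $\Var_s$ refer to the probability measure on $\Lambda$ proportional to $e^{-s|z|^2} dz$. By Lemmas \ref{lemparts} and \ref{lemkey},
\[
\E_s \big[ q |\tau|^2 \big] \ =\ \E_s |\psi|^2 + \frac{m-1}{s}\, \E_s q .
\]
From \eqref{eqg1} we have $g'/g = - \E_s q$. Differentiating \eqref{eqg1} once more,
\[
\frac{g''}{g} \ =\ \E_s \Big[ q \Big( |\tau|^2 + q - \frac ms \Big) \Big] \ =\ \E_s |\psi|^2 + \E_s q^2 - \frac 1s\, \E_s q .
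\]
Combining these,
\begin{equation}
\label{eqident}
(\log g)''(s) - \frac 1s (\log g)'(s) \ =\ \Var_s (q) + \E_s |\psi|^2 \ \geq\ 0 .
\end{equation}
With $u = s^2$, the left-hand side is $4s^2 \frac{d^2}{du^2} \log \Theta(u^{1/4}\Lambda)$. This proves convexity.

Now let $f(u) = \log ( \Theta(u^{1/4}\Lambda)/B )$. Dilation preserves degree, so $f \leq 0$ by \eqref{eqent}. For $0 < u_0 < u \leq 1$, convexity gives
\[
f(u) \ \leq\ \frac{1-u}{1-u_0} f(u_0) + \frac{u-u_0}{1-u_0} f(1) \ \leq\ \frac{u-u_0}{1-u_0} f(1) .
\]
Let $u_0 \to 0$ and put $u = r^4$ to obtain \eqref{eqconv}.
\end{proof}

\begin{example}
For the hyperbola $\Lambda = \{ z_1 z_2 = 1 \}$ in $\C^2$, the substitution $t = |z_1|^2 - |z_2|^2$ gives
\[
\Theta(r\Lambda) \ =\ \int_\R e^{-\sqrt{t^2 + 4r^4}}\, dt \ =\ 2 - O\big( r^4 \log (1/r) \big) \qquad \text{as } r \to 0 .
\]
Since $\deg \Lambda = 2$, the exponent $4$ in \eqref{eqconv} cannot be lowered.
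\end{example}

\section{Gaussian commuting pairs}

\subsection{Generic pairs}

On $\mn^2$ we take $J(A,B) = (B^*, -A^*)$. This is a conjugate-linear isometry with $J^2 = -1$, and
\[
\Omega \big( (A,B), (A',B') \big) \ =\ \tr (AB' - BA') .
\]

Let $\cng$ be the set of $(X,Y) \in \cn$ for which $X$ has $n$ distinct eigenvalues. Its complement is a proper algebraic subset of the irreducible set $\cn$,
and so has measure zero. Near a point of $\cng$, the eigenvalues $x_i$ of $X$ and the corresponding rank one spectral idempotents $E_i$ are holomorphic functions of $X$, and
$Y = \sum y_i E_i$ with $y \in \C^n$ arbitrary. So $\cng$ is a complex submanifold of $\mn^2$, with local coordinates $(X,y)$.

Fix $(X,Y) \in \cng$, let $T$ be the tangent space there, and let
\[
{\mathcal V} \ =\ \{ ([C,X],[C,Y]) : C \in \mn \}
\]
be the tangent space to the similarity orbit. It has dimension $n^2-n$, and every $dx_i$ and $dy_i$ vanishes on it. Varying the eigenvalues with the $E_i$ held fixed gives the remaining $2n$
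dimensions:
\begin{equation}
\label{eqtan}
T \ =\ {\mathcal V} \dotplus \Big\{ \Big( \sum a_i E_i, \sum b_i E_i \Big) : a, b \in \C^n \Big\} .
\end{equation}
On the second summand, $dx_i = a_i$ and $dy_i = b_i$.

\begin{lemma}
\label{lemsymp}
The restriction of $\Omega$ to $T$ is $\sum_{i=1}^n dx_i \wedge dy_i$.
\end{lemma}

\begin{proof}
Every $(A,B) \in T$ satisfies $[X,B] + [A,Y] = 0$, as we see by differentiating $[X,Y]=0$. So
\[
\Omega \big( ([C,X],[C,Y]), (A,B) \big) \ =\ \tr \big( C\, ( [X,B] + [A,Y] ) \big) \ =\ 0 .
\]
Thus both forms vanish on ${\mathcal V} \times T$. They agree on the second summand of \eqref{eqtan} because $\tr (E_i E_j) = \delta_{ij}$.
\end{proof}

Give $T$ the inner product inherited from $\mn^2$. Let $\Gamma$ be the Gram matrix of the $2n$ functionals $dx_1, \dots, dx_n, dy_1, \dots, dy_n$ on $T$. Let
\[
\kappa_X \ =\ \det \big( \la dx_i, dx_j \ra \big), \qquad \kappa_Y \ =\ \det \big( \la dy_i, dy_j \ra \big)
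\]
be the determinants of its diagonal blocks. These do not depend on the order of the eigenvalues.

\begin{lemma}
\label{lemjac}
At every point of $\cng$ we have $\det \Gamma = 1$ and $\kappa_X \kappa_Y \geq 1$.
\end{lemma}

\begin{proof}
If $a \in T$ and $v \in {\mathcal V}$, then $\la a, Jv \ra = \Omega(a,v) = 0$. The subspace $J{\mathcal V}$ has dimension $n^2-n$, which is the codimension of $T$ in $\mn^2$.
So $T^\perp = J{\mathcal V}$, and
\[
{\mathcal H} \ :=\ T \ominus {\mathcal V} \ =\ ( {\mathcal V} \oplus J{\mathcal V} )^\perp .
\]
As $J$ preserves orthogonality and maps ${\mathcal V} \oplus J{\mathcal V}$ onto itself, it maps ${\mathcal H}$ onto itself.

Let $e_1, \dots, e_{2n}$ be an orthonormal basis of ${\mathcal H}$. Then $Je_1, \dots, Je_{2n}$ is another, so the matrix $U$ with entries $\Omega(e_j,e_k) = \la e_j, Je_k \ra$ is unitary.
Let $M$ be the matrix of $(dx,dy) : {\mathcal H} \to \C^{2n}$ in the basis $e_j$. Lemma \ref{lemsymp} says that
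\[
M^t \begin{pmatrix} 0 & I \\ -I & 0 \end{pmatrix} M \ =\ U ,
\]
and so $|\det M| = 1$. The functionals vanish on ${\mathcal V}$, so $\Gamma = MM^*$ and $\det \Gamma = 1$. The second assertion is Fischer's inequality.
\end{proof}

For $x \in \C^n_{\neq}$ define
\[
\Lambda_x \ =\ \Big\{ (X,Y) \in \cn : \tr X^j = \sum_i x_i^j \ \ \forall\ 1 \leq j \leq n \Big\} .
\]
This is the set of commuting pairs in which $X$ has eigenvalues $x_1, \dots, x_n$. Clearly $r \Lambda_x = \Lambda_{rx}$ for $r>0$.

\begin{lemma}
\label{lemlag}
The set $\Lambda_x$ is a Lagrangian algebraic submanifold of $\mn^2$, and $\deg \Lambda_x \leq n!\, D_n$.
\end{lemma}

\begin{proof}
It is an algebraic set contained in $\cng$, where it is locally a level set of the submersion $(x_1, \dots, x_n)$. So it is a submanifold of dimension $n^2$.
Each $dx_i$ vanishes on it, so it is Lagrangian by Lemma \ref{lemsymp}. The bound on the degree is Theorem \ref{thmbez}.
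\end{proof}

\subsection{Ginibre formula}
\label{ssgin}

Let $\widetilde{\mathfrak C}_n$ be the $n!$-sheeted cover of $\cng$ on which the eigenvalues are ordered, with the pulled back metric. A Gaussian commuting pair together with a uniformly random
order is a random point of $\widetilde{\mathfrak C}_n$ with distribution
\begin{equation}
\label{eqcover}
\frac{e^{-|z|^2}}{\pi^{n^2+n}\, n!\, D_n}\ d\!\vol .
\end{equation}
The maps $x : \widetilde{\mathfrak C}_n \to \C^n_{\neq}$ and $(x,y) : \widetilde{\mathfrak C}_n \to \C^n_{\neq} \times \C^n$ are holomorphic submersions. The covering map sends their fibers
isometrically onto $\Lambda_x$ and $\orb_{x,y}$ respectively.

\begin{proof}[Proof of Theorem \ref{thmgin}]
Apply \eqref{eqcoarea} to the map $(x,y)$ and the measure \eqref{eqcover}. The Jacobian is $\det \Gamma = 1$, and the integral of $e^{-|z|^2}$ over the fiber is $\pi^{n^2-n} \Theta(\orb_{x,y})$.
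This gives \eqref{eqgin}.

If $p$ is a polynomial with $p(x_i) = y_i$ for all $i$, then $\orb_{x,y} = \{ (X,Y) \in \Lambda_x : Y = p(X) \}$. So the orbit is an algebraic submanifold.
As $\orb_{rx,ry} = r \orb_{x,y}$, the monotonicity follows from Lemma \ref{lemmono}.

Let $x,y \in \C^n_{\neq}$. The equations $\tr Y^j = \sum_i y_i^j$, for $1 \leq j \leq n$, cut out of $\Lambda_x$ the disjoint union of the $n!$ orbits $\orb_{x,\sigma y}$, where $\sigma$ permutes the entries of $y$.
By Theorem \ref{thmbez} this union has degree at most $(n!)^2 D_n$. So by \eqref{eqent}
\[
\frac{1}{n!} \sum_\sigma \rho_n(x,\sigma y) \ \leq\ \pi^{-2n} .
\]
The ball $|x|^2 + |y|^2 \leq n/2$ is invariant under each $\sigma$. Its probability is therefore at most $\pi^{-2n}$ times its volume, which is
$(n/2)^{2n}/(2n)! \leq (e/4)^{2n}$.
\end{proof}

\begin{remark}
For $n=2$, normalizing the formula in \cite[Thm.~5.5]{mc} gives
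\[
\rho_2 \ =\ \frac{1}{6\pi^4} \big( 2 + |\lambda_1 - \lambda_2|^2 \big) e^{-|\lambda_1|^2 - |\lambda_2|^2} .
\]
Its value at the origin is $2/(6\pi^4)$. This agrees with \eqref{eqgin}: the orbits are quadrics, so their Gaussian volume tends to $2$ as they are scaled down, and $D_2 = 3$.
\end{remark}

\subsection{Estimates on the fibers}

For $x \in \C^n_{\neq}$ let
\[
\theta(x) \ =\ \frac{\Theta(\Lambda_x)}{n!\, D_n} .
\]
By \eqref{eqent} and Lemma \ref{lemlag}, $\theta \leq 1$. We first show that $\theta(x)$ is small when $x$ is large.
Let ${\mathcal B}_k$ be the set of $n$-by-$k$ matrices with operator norm at most $1$, and put
\[
\| X \|_{(k)} \ =\ \max \{ \| XR \|_F : R \in {\mathcal B}_k \} .
\]
If $X$ has eigenvalues $x$, then
\begin{equation}
\label{eqweyl}
S_k(x) \ \leq\ \| X \|_{(k)}^2 .
\end{equation}
Indeed, choose a unitary that makes $X$ upper triangular with the $k$ eigenvalues of largest modulus first, and let $R$ consist of its first $k$ columns.

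\begin{lemma}
\label{lemnet}
Let $W \subseteq \mn^2$ be an algebraic set of pure dimension $m$, and let $1 \leq k \leq n$. Then
\[
\frac{1}{\pi^m} \int_W \exp \Big( \tfrac 18 \|X\|_{(k)}^2 - |z|^2 \Big) dz \ \leq\ e^{4nk} \deg W .
\]
\end{lemma}

\begin{proof}
Taking $a = (A,0)$ in \eqref{eqent} gives
\[
\frac{1}{\pi^m} \int_W \exp \big( 2\, {\rm Re} \tr (XA^*) - |z|^2 \big) dz \ \leq\ e^{\|A\|_F^2} \deg W .
\]
Fix $R \in {\mathcal B}_k$. Let $A = GR^*/\sqrt 2$, where $G$ is an $n$-by-$k$ matrix of independent complex Gaussians with mean $0$ and $\E |G_{ij}|^2 = 1$, and take expectations.
On the left, $\E \exp (2\, {\rm Re} \tr (XA^*)) = \exp (\frac12 \|XR\|_F^2)$. On the right, $\E \exp \|A\|_F^2 \leq \E \exp (\frac12 \|G\|_F^2) = 2^{nk}$. So
\begin{equation}
\label{eqoner}
\frac{1}{\pi^m} \int_W \exp \Big( \tfrac 12 \|XR\|_F^2 - |z|^2 \Big) dz \ \leq\ 2^{nk} \deg W .
\end{equation}
Let ${\mathcal N} \subset {\mathcal B}_k$ be a $\frac12$-net for the operator norm with at most $5^{2nk}$ elements. Then
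$\|X\|_{(k)} \leq \max_{R \in {\mathcal N}} \|XR\|_F + \frac12 \|X\|_{(k)}$, and hence
$\frac18 \|X\|_{(k)}^2 \leq \max_{R \in {\mathcal N}} \frac12 \|XR\|_F^2$. Sum \eqref{eqoner} over ${\mathcal N}$ and use $50 < e^4$.
\end{proof}

We now use convexity to reach small $x$. Let $h(t) = \min(t,t^2)$.

\begin{proposition}
\label{prfiber}
For $x \in \C^n_{\neq}$ and $1 \leq k \leq n$,
\[
\theta(x) \ \leq\ \exp \Big( - 4nk\ h \Big( \frac{S_k(x)}{64\, nk} \Big) \Big) .
\]
\end{proposition}

\begin{proof}
Let $t = S_k(x)/(64nk)$. If $t = 0$ the claim is $\theta \leq 1$. If $t \geq 1$, apply Lemma \ref{lemnet} to $\Lambda_x$. By \eqref{eqweyl} and Lemma \ref{lemlag},
\[
\theta(x) \ \leq\ e^{4nk - S_k(x)/8} \ =\ e^{4nk - 8nkt} \ \leq\ e^{-4nkt} .
\]
If $0 < t < 1$, let $r = \sqrt t$. Then $S_k(x/r) = 64nk$, so $\theta(x/r) \leq e^{-4nk}$ by the previous case. Apply \eqref{eqconv} to $\Lambda = \Lambda_{x/r}$ with $B = n!\, D_n$. This gives
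\[
\theta(x) \ \leq\ \theta(x/r)^{r^4} \ \leq\ e^{-4nk t^2} . \qedhere
\]
\end{proof}

\subsection{Distribution of the eigenvalues}

\begin{proposition}
\label{prcs}
Let $x$ be the eigenvalues of the first matrix in a Gaussian commuting pair. For every non-empty Borel set $K \subseteq \C^n_{\neq}$,
\[
\Prob(x \in K) \ \leq\ (240 \sqrt n)^n\, \sup_K \theta^{1/4} .
\]
\end{proposition}

\begin{proof}
Apply \eqref{eqcoarea} to the map $x$ and the measure \eqref{eqcover}. The integral of $e^{-|z|^2}$ over the fiber is $\pi^{n^2} \Theta(\Lambda_x)$, so
\[
\E \big[ \kappa_X\, 1_K(x) \big] \ =\ \frac{1}{\pi^n} \int_K \theta(x)\, dx .
\]
The map $(X,Y) \mapsto (Y,X)$ is an isometry of $\cn$ that preserves the Gaussian weight. On the set of full measure where both matrices have distinct eigenvalues, it interchanges $\kappa_X$ and $\kappa_Y$.
So $\E \kappa_Y = \E \kappa_X = \pi^{-n} \int \theta$. By Lemma \ref{lemjac} and the Cauchy--Schwarz inequality,
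\[
\Prob(x \in K) \ \leq\ \E \big[ 1_K(x) \sqrt{\kappa_X \kappa_Y}\, \big]
\ \leq\ \Big( \frac{1}{\pi^n} \int_K \theta \Big)^{1/2} \Big( \frac{1}{\pi^n} \int_{\C^n} \theta \Big)^{1/2} .
\]
Let $Z = \pi^{-n} \int_{\C^n} \theta^{1/2}$. The quantity in the first bracket is at most $Z \sup_K \theta^{1/2}$. The quantity in the second is at most $Z$, since $\theta \leq 1$. Therefore
\[
\Prob(x \in K) \ \leq\ Z\, \sup_K \theta^{1/4} .
\]

It remains to estimate $Z$. For $0 < \varepsilon \leq 1$ and $t \geq 0$ we have $h(t) \geq \varepsilon t - \varepsilon^2$: the right-hand side is negative if $t < \varepsilon$, and $h(t) \geq \varepsilon t$ otherwise.
Use this with $\varepsilon = n^{-1/2}$ in Proposition \ref{prfiber}, taking $k=n$. We get
\[
\theta(x)^{1/2} \ \leq\ \exp \Big( - 2n^2\, h \Big( \frac{|x|^2}{64\, n^2} \Big) \Big) \ \leq\ \exp \Big( 2n - \frac{|x|^2}{32 \sqrt n} \Big) .
\]
So $Z \leq (32 e^2 \sqrt n)^n \leq (240 \sqrt n)^n$.
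\end{proof}

\begin{proof}[Proof of Theorem \ref{thmtail}]
(i) Let $K = \{ x \in \C^n_{\neq} : S_k(x) \geq 64nkt \}$. As $h$ is increasing, Proposition \ref{prfiber} gives $\theta^{1/4} \leq e^{-nk\, h(t)}$ on $K$. By Proposition \ref{prcs},
\[
\Prob \big( S_k(x) \geq 64\, nk\, t \big) \ \leq\ (240 \sqrt n)^n\, e^{-nk\, h(t)} .
\]
By symmetry the same holds for $y$. Since $S_k(\lambda) \leq S_k(x) + S_k(y)$, part (i) follows.

(ii) We show that for each $k$ the inequality in \eqref{eqall} fails with probability at most $2e^{-n}$.
If $k \geq L_n$, take $t = \sqrt{L_n/k} \leq 1$ in (i). The bound becomes $2 (240\sqrt n)^n e^{-nL_n} = 2e^{-n}$.

If $k < L_n$, apply Lemma \ref{lemnet} to $\cn$ itself. As $\Theta(\cn) = D_n$, it says that $\E \exp (\frac18 \|X\|_{(k)}^2) \leq e^{4nk}$. By \eqref{eqweyl} and Markov's inequality,
$\Prob (S_k(x) \geq 64nk) \leq e^{-4nk}$, and likewise for $y$. So outside a set of probability at most $2e^{-n}$ we have $S_k(\lambda) \leq 128\, nk \leq 128\, n \sqrt{kL_n}$.

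Finally, suppose that \eqref{eqall} holds and that $k \geq 1$ of the eigenvalues satisfy $|\lambda_i| \geq \varepsilon \sqrt n$. Then $k \varepsilon^2 n \leq 128\, n \sqrt{kL_n}$, so $k \leq 2^{14} \varepsilon^{-4} L_n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmlim}]
The series $\sum 2ne^{-n}$ converges. By the Borel--Cantelli lemma, almost surely \eqref{eqall} holds for all large $n$. With $k=n$ it says that
\[
\frac 1n \sum_{i=1}^n \Big| \frac{\lambda_i}{\sqrt n} \Big|^2 \ \leq\ 128 \sqrt{\frac{L_n}{n}} .
\]
So the second moments of the empirical measures tend to $0$ at the stated rate, and the measures converge weakly to $\delta_{(0,0)}$.

As noted after \eqref{eqent}, the variable $n^{-2} ( \|X_n\|_F^2 + \|Y_n\|_F^2 )$ has mean $1 + n^{-1}$ and variance $n^{-2} + n^{-3}$. By Chebyshev's inequality and the Borel--Cantelli lemma it tends to $1$ almost surely.
\end{proof}

\section{Notation}

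\noindent
\begin{tabular}{@{}ll}
$\cn$, $D_n$ & the commuting pairs in $\mn^2$, and the degree of this set \\
$\cng$ & the commuting pairs in which $X$ has distinct eigenvalues \\
$\C^n_{\neq}$ & vectors in $\C^n$ with distinct entries \\
$h(t)$ & $\min(t,t^2)$ \\
$J$, $\Omega$ & $J(A,B) = (B^*,-A^*)$ on $\mn^2$, and $\Omega(a,b) = \la a, Jb \ra$ \\
$L_n$ & $1 + \log(240\sqrt n)$ \\
$\orb_{x,y}$ & the similarity orbit of $(\diag(x), \diag(y))$ \\
$S_k(v)$ & the sum of the $k$ largest $|v_i|^2$ \\
$\|X\|_{(k)}$ & the maximum of $\|XR\|_F$ over $n$-by-$k$ contractions $R$ \\
$\Theta(W)$ & the Gaussian volume $\pi^{-\dim W} \int_W e^{-|z|^2} dz$ \\
$\theta(x)$ & $\Theta(\Lambda_x)/(n!\, D_n)$ \\
$\kappa_X$, $\kappa_Y$ & the Gram determinants of the $dx_i$ and of the $dy_i$ \\
$\Lambda_x$ & the commuting pairs in which $X$ has eigenvalues $x$ \\
$\lambda_i = (x_i,y_i)$ & the joint eigenvalues \\
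$\tau$, $\nu$, $q$ & the tangential and normal parts of $z$, and $|\nu|^2$
\end{tabular}

\end{document}
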